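# A Zero–One Law for Partially Observed Koopman-Equivariant Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical systems are usually observed through a few sensors, and Takens' theorem suggests that past readings can replace the missing state. We ask whether this holds for the Koopman-equivariant Gaussian processes (KE-GPs) of Bevanda et al. (2025), whose input is a past trajectory. The answer is a zero–one law. On a $d$-dimensional state manifold, almost every sensor with $m>d$ channels makes KE-GPs universal at every horizon, even with a window of two readings. For almost every sensor with $m<d$ channels, no nonconstant $C^1$ output can be forecast to arbitrary accuracy, whatever the eigenvalues, kernels and amount of data. With sampled windows this failure occurs at every horizon. With the uniform continuous window it sets in when the horizon exceeds the window length. For continuous windows, we show that stacking $p$ readings restores universality once $pm>d$, half of what delay embedding requires.

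## 1 INTRODUCTION

Forecasting models are rarely given the state of the system they predict. A weather station reports a handful of quantities, and an ecological survey may count one species out of many. The usual remedy is to supply a stretch of past readings, since the past typically determines the hidden state. Whether a given model can use this information is a separate question. We answer it for a recent class of Gaussian processes (GPs) with linear time-invariant (LTI) forecasts.

**Koopman-equivariant GPs.** Building on Koopman kernel regression (Bevanda et al., 2023), Bevanda et al. (2025) average a base kernel along a past trajectory, once for each of $D$ eigenvalues, and propagate each average by its own exponential. This gives closed-form multi-step posteriors, and the base kernel sees only one point of each trajectory at a time. Their universality result assumes that this point is the full state. Their weather benchmark, with eight measured quantities, is a case where it is not.

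**Delay embedding.** On a $d$-dimensional state space, $p$ readings of a typical $m$-channel sensor jointly determine the state if $pm>2d$ (Takens, 1981; Sauer et al., 1991). If a null set of states may be discarded, $pm>d$ is enough (Barański et al., 2020). A universal kernel on the whole delay vector can therefore trade channels for time, and one channel suffices.

We prove that KE-GPs cannot make this trade. Their threshold is $m=d$, however many readings are averaged (Table 1). Above it they approximate every function of lead time and initial state. Below it, the outputs they can forecast collapse to the constants, although the input trajectory determines the state.

*Table 1: Channels that give uniform approximation for almost every sensor.*

| Model | Condition | Source |
|---|---|---|
| Kernel on one reading | $m>2d$ | Sauer et al. (1991) |
| Joint kernel on $p$ readings | $pm>2d$ | Sauer et al. (1991) |
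| KE-GP | $m>d$; collapse if $m<d$ | **Theorem 4.1** |
| KE-GP on stacks of $p$ readings | $pm>d$ | **Theorem 5.1** |

**Organization.** Section 2 sets up the problem, and Section 3 describes the structure of KE-GP forecasts. Section 4 states the zero–one law, Section 5 gives the remedy, and Section 6 works out an example. Section 7 discusses limitations. Further related work and all proofs are in the supplement.

## 2 PROBLEM SETTING

### 2.1 System Class & Sensors

Let $F_t$ be the flow of a smooth complete vector field on $\mathbb R^n$, and let the states lie on an invariant $d$-dimensional manifold $M\subseteq\mathbb R^n$. A *sensor* is a smooth map $c:\mathbb R^n\to\mathbb R^m$, and an *output* is a function $h:M\to\mathbb R$. From the readings $c(F_\tau x)$, $\tau\in[-T,0]$, we want to predict $h(F_tx)$ for all lead times $t\in[0,H]$, where $H>0$ is the *horizon*.

Following Sauer et al. (1991), a property holds for *almost every sensor* if there is an integer $R$ such that, for every sensor $c$, it holds for $c+b$ for Lebesgue-almost every polynomial map $b:\mathbb R^n\to\mathbb R^m$ of degree at most $R$.

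### 2.2 KE-GPs on Sensor Trajectories

A *window* is a probability measure $\mu$ on $[-T,0]$. The symmetrization operator of Bevanda et al. (2025) is
$$\mathcal E_\lambda g(x)=\int e^{-\lambda\tau}g(F_\tau x)\,d\mu(\tau).$$
Applied to sensor readings, their prior is
$$y(t,x)=\sum_{j=1}^D e^{\lambda_jt}\,\mathcal E_{\lambda_j}(g_j\circ c)(x),\qquad g_j\sim\mathcal{GP}(0,k_j)\ \text{ independent}, \tag{KE}$$
with continuous base kernels $k_j$ on $\mathbb R^m$. For continuous $G$ on $\mathbb R\times\mathbb R^m$, define
$$\hat y_G(t,x)=\int G\big(t-\tau,\;c(F_\tau x)\big)\,d\mu(\tau). \tag{1}$$

**Lemma 2.1 (Hypothesis class).** *Every element of the reproducing kernel Hilbert space (RKHS) of (KE), and every exact or variational posterior mean, has the form (1). If the base kernels are universal and the set $\{\lambda_j\}_{j\ge1}$ has an accumulation point in $\mathbb C$, then every function (1) is a locally uniform limit of RKHS elements as $D\to\infty$.*

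Eigenvalues drawn from the uniform hyperprior of Bevanda et al. (2025) accumulate almost surely. Thus (1) describes exactly what KE-GPs can approximate. Taking real parts, we may assume that $G$ is real.

### 2.3 Problem Statement

**Definition 2.2.** The KE-GP is *universal* at horizon $H$ if the functions $\hat y_G$ are dense in $C([0,H]\times X)$ for every compact $X\subseteq M$. An output $h$ is *forecastable* at horizon $H$ if $(t,x)\mapsto h(F_tx)$ is a limit of functions $\hat y_G$ in $L^1_{\rm loc}([0,H]\times M)$.

Universality makes every continuous output forecastable. We ask three questions.

- **(S) Sensors:** How many channels does a KE-GP need?
- **(H) Horizon:** With fewer channels, what can be forecast, and how far ahead?
- **(R) Remedy:** Can universality be restored while keeping LTI forecasts?

## 3 LAGGED STRUCTURE OF KOOPMAN-EQUIVARIANT FORECASTS

It helps to index a forecast by the state $z=F_tx$ at which it is verified. Put
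$$u_s(z)=G\big(s,c(F_{-s}z)\big),\qquad Y_t(z)=\hat y_G(t,F_{-t}z)=\int u_{t-\tau}(z)\,d\mu(\tau). \tag{2}$$
A KE-GP thus averages forecasts $u_s$, each made from a single reading of age $s$. The target is $Y_t=h$ for every $t$, so a good forecast must hardly change as the verification time approaches.

For the uniform window on $[-T,0]$, the change is
$$T\,\partial_tY_t=u_{t+T}-u_t. \tag{3}$$
The contribution of the reading that leaves the window must be reproduced by the reading that enters it. If $H<T$, readings of age between $H$ and $T$ never enter or leave, and escape this constraint.

**Proposition 3.1 (Short horizons).** *Let $\mu$ be uniform on $[-T,0]$ and $H<T$. For every sensor, all outputs in the closed span of $\{g\circ c\circ F_{-s}: g\in C(\mathbb R^m),\ H<s<T\}$ are forecastable, with locally uniform convergence.*

For longer horizons every reading is constrained. For stationary data this gives an explicit error bound. Recall that the *maximal correlation* of two random vectors is the supremum of the correlations between square-integrable functions of them.

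**Proposition 3.2 (Error floor).** *Let $\mu$ be uniform on $\{0,-\Delta,\dots,-(K-1)\Delta\}$. Let $x$ have an invariant law $\mathbb P$, and let $\varrho$ be the maximal correlation of $c(x)$ and $c(F_{K\Delta}x)$. For every bounded $G$ and $h\in L^2(\mathbb P)$,*
$$\max_{0\le j\le K}\big\|\hat y_G(j\Delta,\cdot)-h\circ F_{j\Delta}\big\|_{L^2(\mathbb P)}\ \ge\ \frac{\sqrt{1-\varrho^2}}{2K+1}\,\operatorname{sd}(h).$$

## 4 ANALYSIS OF SENSOR REQUIREMENTS

We use the following assumptions.

- **(IM)** *Invariant manifold:* $M$ is a connected, injectively immersed smooth manifold of dimension $d\ge2$, to which the flow restricts smoothly.
- **(PO)** *Periodic orbits:* for each $\gamma\ne0$, the fixed points of $F_\gamma$ in $M$ fill at most countably many orbits.
- **(WM)** *Window measure:* $\mu$ is either *sampled*, meaning finitely supported with at least two nodes, or *continuous*, meaning that it has a density with finitely many pieces, each a linear combination of terms $\tau^je^{\kappa\tau}$, $\kappa\in\mathbb C$.

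Assumption (PO) holds if there are countably many equilibria and closed orbits. It also holds for a planar center with a strictly monotone period function. Assumption (WM) covers the uniform window and trapezoid rule of Bevanda et al. (2025), as well as exponential, Hann, Hamming and spline tapers.

For a continuous window, let $T_*$ be the length of the longest interval on which the density is given by a single nonzero expression of this kind. For a sampled window, let $T_*=0$. Then $T_*\le T$, with equality for the uniform window.

**Theorem 4.1 (Zero–one law).** *Let (IM), (PO) and (WM) hold.*

- **(All)** *If $m>d$, then for almost every sensor the KE-GP is universal at every horizon.*
- **(None)** *If $m<d$, then for almost every sensor and every $H>T_*$, the only forecastable $C^1$ outputs are the constants.*
- **(Edge)** *If $m=d$ and the window is sampled, there is a nonempty open set of sensors for each of which some smooth output is not forecastable at any horizon.*

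By (Edge), the condition $m>d$ cannot be weakened for any sampled window. By Proposition 3.1, the threshold $T_*=T$ cannot be lowered for the uniform window.

The two main cases have different causes. For $m>d$, distinct states may share a reading, but these coincidences link sampled orbits into finite trees, which can be resolved from the leaves inward. For $m<d$, a fixed differential operator recovers the gradient of each $u_s$ from the rate at which the forecast changes. A forecast that does not change with lead time therefore cannot depend on the state.

**Corollary 4.2 (Inconsistency).** *In case (None), let the test input $(t,x)$ have a positive continuous density on $[0,H]\times M$. For every nonconstant $h\in C^1(M)$,*
$$\inf_G\ \mathbb E\,\big|\hat y_G(t,x)-h(F_tx)\big|^2>0 .$$
*This bounds the risk of every KE-GP posterior mean from below, uniformly over datasets, eigenvalues, base kernels and inducing trajectories.*

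The exceptional set of sensors does not depend on $h$. In particular, the KE-GP cannot forecast its own nonconstant input channels.

**Remark 4.3 (Attractors).** The proof of (All) uses only that the invariant set $M$ satisfies (PO) and is a countable union of compact sets of upper box dimension at most $d$, for a real number $d\ge2$. So it applies to fractal attractors. Case (None) applies to the unstable manifold of a closed orbit in a transitive hyperbolic attractor, which is dense in the attractor. Hence, if the attractor has an expanding direction, almost every scalar sensor fails to forecast, uniformly and beyond $T_*$, any $C^1$ output that is nonconstant on it.

**Remark 4.4 (Lead times on a grid).** For nodes $0,-\Delta,\dots,-K\Delta$ with arbitrary positive weights, (None) remains true if convergence is required only at the lead times $0,\Delta,\dots,(K+1)\Delta$.

## 5 RESTORING UNIVERSALITY BY STACKING

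The obstruction arises because the base kernel sees one reading at a time. We can instead give it the stack
$$c^{[p]}=\big(c,\ c\circ F_{-\delta},\ \dots,\ c\circ F_{-(p-1)\delta}\big).$$
This keeps the LTI structure and the closed-form posterior. The stack need not be long enough to determine the state.

**Theorem 5.1.** *Let (IM) and (PO) hold, and let $\mu$ have a density. Suppose that no $F_{j\delta}$, $j\ge1$, fixes a point of $M$ other than an equilibrium. If $pm>d$, then for almost every sensor $c$, the KE-GP built on $c^{[p]}$ is universal at every horizon.*

A scalar sensor therefore needs a base kernel on $\mathbb R^{d+1}$, where delay embedding would use $\mathbb R^{2d+1}$. This is the dimension in the theorem of Barański et al. (2020), but here no states are discarded.

## 6 ILLUSTRATIVE EXAMPLE

Consider the oscillator $\dot x_1=-\omega x_2$, $\dot x_2=\omega x_1$, which Bevanda et al. (2025) use with $\omega=6$. Take the sensor $c(x)=x_1$ and the uniform window, with $\sin\omega T\neq0$. This system violates (PO), but it can be treated directly, since $c(F_{-s}z)=e(s)\cdot z$ with $e(s)=(\cos\omega s,\sin\omega s)$.

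**Horizon $H<T$.** The powers $(e(s)\cdot z)^j$, $H<s<T$, span all polynomials. By Proposition 3.1, every continuous output is forecastable.

**Horizon $H>T$.** For smooth $G$, write $\nabla u_s=v_s\,e(s)$ with scalar $v_s$. By (3),
$$T\,\partial_t\nabla Y_t=v_{t+T}\,e(t+T)-v_t\,e(t),$$
and $e(t)$, $e(t+T)$ are linearly independent. Along any sequence with $Y_t\to h$, it follows that $v_t\to0$ as a distribution on $(0,H)\times\mathbb R^2$. Averaging over $[t,t+T]$ for $0<t<H-T$ gives $\nabla h=0$.

So the set of forecastable outputs drops from all continuous functions to the constants as $H$ passes $T$.

**Sampled window.** Under the standard Gaussian law, the maximal correlation in Proposition 3.2 is $|\cos\omega K\Delta|$ (Lancaster, 1957). The relative error is then at least $|\sin\omega K\Delta|/(2K+1)$ for every output.

## 7 CONCLUSION

We determined how many generic sensor channels a KE-GP needs. More than $d$ give universality, and with fewer than $d$ only constants can be forecast beyond $T_*$. This is consistent with the full-state universality of Bevanda et al. (2025), but shows that their use of the past does not replace state reconstruction. A short delay stack inside the base kernel repairs this.

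Our results concern approximation and give no learning rates. Outside Proposition 3.2 we do not quantify the error floor, which may be small. We leave open the cases $m=d$ and $H=T_*$ for continuous windows, and whether the collapse persists for tapers outside (WM), such as smooth bump functions.

---

# Supplementary Materials

Appendix A discusses related work and the origin of the tools we use. Appendix B contains the proofs.

## A EXPANDED RELATED WORK

**Lagged and additive forecasts.** Formula (2) is a learned form of lagged average forecasting (Hoffman and Kalnay, 1983). Abel et al. (2005) fit additive models in embedding space. Koltai and Kunde (2024) study when linear prediction from many delays is asymptotically exact. The constraint specific to (1) is that a single function $G$ serves all lead times.

**Superpositions.** For a sampled window and one lead time, (1) is a linear superposition. Vitushkin and Khenkin (1967) showed that superpositions with fixed $C^1$ scalar inner functions are nowhere dense among continuous functions of two variables. Such results exclude most targets, whereas (None) excludes every nonconstant one and also covers a continuum of lags. The coefficient count in Lemma B.1 goes back to Hilbert's (1902) remarks on his thirteenth problem. Inverting a generic differential operator by another differential operator is an idea of Gromov (1986, §2.3.8). The successive removal of points without partners in Appendix B.3 adapts a device of Sternfeld (1986) and Sproston and Strauss (1992).

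**Ensemble observability.** At one lead time, density of (1) is dual to recovering a state distribution from the marginal laws of the readings. Zeng et al. (2016) study that problem for linear systems. Section 6 shows that it does not govern multi-step forecasts: the oscillator has this property, yet collapses when $H>T$.

## B PROOFS OF THEORETICAL RESULTS

### B.1 Hypothesis Class and Elementary Bounds

*Proof of Lemma 2.1.* RKHS elements arise by inserting $g_j\in\mathcal H_{k_j}$ into (KE), and posterior means by inserting the posterior means of the $g_j$. The result is (1) with $G(s,y)=\sum_je^{\lambda_js}g_j(y)$.

A measure on a compact interval that annihilates every $e^{\lambda_js}$ has an entire Laplace transform with accumulating zeros, so it vanishes. The exponentials therefore span a dense space. For universal base kernels, the functions $G$ above are then dense on compact subsets of $\mathbb R\times\mathbb R^m$. ∎

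*Proof of Proposition 3.1.* Take $G(s,y)=T\phi(s)g(y)$ with $\phi\in C_c((H,T))$. For $t\in[0,H]$ we have $(H,T)\subseteq[t,t+T]$, so $Y_t=\int\phi(s)\,g\circ c\circ F_{-s}\,ds$ does not depend on $t$. Let $\phi$ tend to a point mass, and take linear combinations and limits. ∎

*Proof of Proposition 3.2.* We may assume $\varrho<1$. Take $\Delta$ as the time unit and let $\varepsilon$ be the left-hand side. By invariance, $\|Y_j-h\|\le\varepsilon$ for $j\le K$. By (2), $u_{j+K}-u_j=K(Y_{j+1}-Y_j)$. Since $a^2+b^2-2\varrho ab\ge(1-\varrho^2)b^2$, for $j<K$ we get
$$\sqrt{1-\varrho^2}\,\operatorname{sd}(u_j)\le\operatorname{sd}(u_{j+K}-u_j)\le2K\varepsilon .$$
As $Y_0$ is the mean of $u_0,\dots,u_{K-1}$, this gives $\operatorname{sd}(h)\le\varepsilon+2K\varepsilon/\sqrt{1-\varrho^2}$. ∎

### B.2 Too Few Sensors

**Technical lemma.** Let $Q_0,\dots,Q_K$ be real polynomials in one variable, with $Q_0\ne0$. For smooth maps $c_i$ from an open subset of $\mathbb R^d$ to $\mathbb R^m$, and smooth functions $G_i(s,y)$, put
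$$\Phi(z)=\sum_{i=0}^KQ_i(\partial_s-\partial_{z_1})\big[G_i(s,c_i(z))\big]\Big|_{s=0},\qquad v(z)=\nabla_yG_0(0,c_0(z)).$$
The *jet* of a given order is the array $J(z)$ of all partial derivatives of $c_0,\dots,c_K$ at $z$, from order one up to that order.

**Lemma B.1 (Elimination).** *Let $m<d$. In the space of jets of some finite order, there are an algebraic set $\mathcal Z$ of codimension at least two and finitely many $\mathbb R^m$-valued rational functions $b_\alpha$, smooth off $\mathcal Z$, such that for all $c_i$ and $G_i$,*
$$v=\sum_\alpha b_\alpha(J)\,\partial^\alpha\Phi\qquad\text{wherever }J(z)\notin\mathcal Z .$$

*Proof.* **Step 1: elimination off a hypersurface.** Let $q_0=\deg Q_0$ and $q=\max_i\deg Q_i$. For an integer $N$, collect in a vector $\xi$ the numbers $\partial_s^j\partial_y^\beta G_i(0,c_i(z))$ with $j\le q$ and $|\beta|\le N+q$. The components $v_1,\dots,v_m$ of $v$ are among them. By the chain rule,
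$$(\partial^\alpha\Phi)_{1\le|\alpha|\le N}=\mathbf A(J)\,\xi,$$
where $\mathbf A$ is a matrix of polynomials in the jet of order $N+q$. It has $E=\binom{N+d}{d}-1$ rows and $E'=(K+1)(q+1)\binom{N+q+m}{m}$ columns. Since $m<d$, we can fix $N$ with $E>E'$.

Call $J$ *bad* if $\mathbf A(J)\xi=0$ for some $\xi$ with a component $v_a\neq0$. Write $c_0^a$ for the $a$-th component of $c_0$. Row $\alpha$ of this equation reads
$$\kappa\,v_a\,\partial^\alpha\partial_{z_1}^{q_0}c_0^a+(\text{other terms})=0 .$$
Here $\kappa\ne0$ is a constant, and the other terms contain no derivative of $c_0^a$ of order $|\alpha|+q_0$ or higher. Solving the rows in order of increasing $|\alpha|$ expresses $E$ entries of $J$ as smooth functions of $\xi$ and the remaining entries. So the bad jets lie in $m$ smooth images of open sets of dimension $\dim J-E+E'<\dim J$, and form a null set.

Hence, for almost every $J$, appending to $\mathbf A(J)$ the $m$ rows that select $v$ does not increase the rank. The same then holds over the field of rational functions of $J$. Clearing denominators gives an identity
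$$\pi(J)\,v=\sum_\alpha b'_\alpha(J)\,\partial^\alpha\Phi \tag{4}$$
with polynomials $b'_\alpha$ and $\pi\ne0$.

**Step 2: differentiation along the fibers of $c_0$.** Define a vector field by
$$V\psi=\det\frac{\partial(c_0,\psi)}{\partial(z_1,\dots,z_{m+1})}=\sum_{j=1}^{m+1}V_j\,\partial_{z_j}\psi .$$
It annihilates every function of $c_0$, so $Vv=0$. By the chain rule it also acts as a derivation on polynomials in the jet variables. Applying $V^i$ to (4) gives an identity of the same form, with $V^i\pi$ in place of $\pi$.

Let $\mathcal Z$ be the common zero set of $V^i\pi$, $0\le i\le\deg\pi$. Multiply the $i$-th identity by $V^i\pi$, sum over $i$, and divide by $\sum_i(V^i\pi)^2$. This gives the claimed formula off $\mathcal Z$.

**Step 3: codimension.** It suffices to show that these polynomials have no common factor. Suppose that an irreducible $\varphi$ divides them all, and write $\pi=\varphi^i\psi$ with $\varphi\nmid\psi$. Then $V^i\pi\equiv i!\,(V\varphi)^i\psi$ modulo $\varphi$, so $\varphi$ divides $V\varphi$.

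Let $r\ge1$ be the highest order of a variable in $\varphi$, attained by a derivative of the scalar component $w$ of some $c_i$. For $|\beta|=r+1$, the coefficient of the variable $\partial^\beta w$ in $V\varphi$ is the coefficient of $\zeta^\beta$ in
$$\Big(\sum_jV_j\zeta_j\Big)\Big(\sum_{|\alpha|=r}\frac{\partial\varphi}{\partial(\partial^\alpha w)}\,\zeta^\alpha\Big).$$
As $\varphi$ contains no variable of order $r+1$, it divides all these coefficients. Polynomials modulo $\varphi$ form an integral domain, so one of the two factors vanishes modulo $\varphi$.

The second factor cannot vanish, since it has a nonzero coefficient of lower degree than $\varphi$. The $V_j$ are, up to sign, the maximal minors of an $m\times(m+1)$ matrix of variables. Each variable is absent from one of them, so they have no common factor, and the first factor cannot vanish either. This is a contradiction. ∎

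*Proof of Theorem 4.1 (None).* **Step 1: a relation with finitely many terms.** Let $\check\mu$ be the reflection of $\mu$ onto $[0,T]$, so that $Y_t=\int u_{t+r}\,d\check\mu(r)$. Let $r_0<\dots<r_K$ be its *breakpoints*. These are the nodes of a sampled window, or the points near which a continuous window is not given by a single exponential polynomial.

Choose a real polynomial $P\neq0$ with $P(0)=0$ such that $P(-\partial_r)$ annihilates $\check\mu$ away from the breakpoints. The distribution $P(-\partial_r)\check\mu$ is then supported on the breakpoints. For smooth $G$, it follows that
$$P(\partial_t)Y_t=\sum_{i=0}^KQ_i(\partial_t)\,u_{t+r_i} \tag{5}$$
for real polynomials $Q_i$ independent of $G$. Each $Q_i$ is nonzero. Otherwise $\check\mu$ would solve a constant-coefficient differential equation near $r_i$, and would be a single exponential polynomial there.

**Step 2: the choice of sensors.** By (PO) and $d\ge2$, there is a countable dense set of non-equilibrium points $z_0\in M$ for which the points $F_{-r_i}z_0$ are distinct. Fix one, and take coordinates near it in which the vector field of the flow is $\partial_{z_1}$. For a given $t$, put
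$$c_i=c\circ F_{-t-r_i},\qquad G_i(s,y)=G(t+r_i+s,y).$$
For small $s$ we have $u_{t+r_i+s}(z)=G_i\big(s,c_i(z_1-s,z_2,\dots,z_d)\big)$. So the right side of (5) is the function $\Phi$ of Lemma B.1. Apply that lemma with each index in turn playing the role of $0$. Let $\mathcal Z$ be the union of the exceptional sets, taken in a common jet space.

Let $J(t,b)$ be the jet at $z_0$ obtained from the sensor $c+b$. For each $t$, the points $F_{-t-r_i}z_0$ are distinct. By Hermite interpolation, $b\mapsto J(t,b)$ is an affine surjection once the degree bound $R$ is large, with $R$ independent of $z_0$ and $t$. Thus $J^{-1}(\mathcal Z)$ is a finite union of submanifolds of codimension at least two. Since $t$ is one-dimensional, the projection of this set to the space of perturbations $b$ is null.

So, for almost every sensor, the jet avoids $\mathcal Z$ for all $t$ and all the chosen points $z_0$. Fix such a sensor and a horizon $H>T_*$. By compactness, the jet avoids $\mathcal Z$ on $[0,H]\times U$ for some neighborhood $U$ of $z_0$. Lemma B.1 and the chain rule give
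$$\nabla_zu_{t+r_i}=\mathcal D_i\big[P(\partial_t)Y_t\big]\qquad\text{on }(0,H)\times U, \tag{6}$$
where $\mathcal D_i$ is a linear differential operator whose coefficients are smooth and do not depend on $G$.

**Step 3: passing to the limit.** Let $h\in C^1(M)$ be forecastable. We may take the approximating functions $G$ smooth. Along this sequence $Y_t(z)\to h(z)$ in $L^1_{\rm loc}$. Since $P(0)=0$, we get $P(\partial_t)Y\to0$ in distributions. By (6), $\nabla_zu\to0$ in distributions on $\Omega\times U$, where $\Omega=\bigcup_i(r_i,r_i+H)$.

The support of $\check\mu$ lies in $\bigcup_i[r_i,r_i+T_*]$. So if $\phi$ is a test function on $(0,H-T_*)\times U$, its convolution with $\check\mu$ in time is a test function on $\Omega\times U$. Hence
$$\langle\nabla h,\phi\rangle=\lim\,\langle\nabla_zY,\phi\rangle=\lim\,\langle\nabla_zu,\check\mu*\phi\rangle=0 .$$
Thus $\nabla h$ vanishes near a dense set of points. Since $h$ is $C^1$ and $M$ is connected, $h$ is constant. ∎

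*Proof of Corollary 4.2.* A sequence whose risk tends to zero converges in $L^1_{\rm loc}$, which (None) excludes. Posterior means have the form (1) by Lemma 2.1. ∎

*Proof of Remark 4.4.* Take $\Delta$ as the time unit. Let $w_0,\dots,w_K$ be the weights and put $w_{-1}=w_{K+1}=0$. Then
$$Y_j-Y_{j+1}=\sum_{i=0}^{K+1}(w_i-w_{i-1})\,u_{j+i},\qquad 0\le j\le K .$$
Repeat Step 2 with the constant polynomials $Q_i=w_i-w_{i-1}$, using Lemma B.1 only for the index $0$, where $Q_0=w_0\neq0$. This gives $\nabla u_j\to0$ near $z_0$ for $0\le j\le K$. Hence $\nabla Y_0\to0$ there, and we conclude as before. ∎

### B.3 Enough Sensors

**Technical lemmas.** The first is the covering argument of Sauer et al. (1991).

**Lemma B.2.** *Let $\Theta$ be a countable union of compact subsets of a Euclidean space, each of upper box dimension at most $\sigma$. Let $x_i,x_i':\Theta\to\mathbb R^n$, $1\le i\le r$, be Lipschitz on each of them. If $mr>\sigma$, then for almost every sensor there is no $\theta\in\Theta$ at which the $r$ measures $\delta_{x_i(\theta)}-\delta_{x_i'(\theta)}$ are linearly independent and all annihilate $c$. Any degree bound $R\ge2r$ works.*

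*Proof.* By polynomial interpolation, independence means that the map $b\mapsto\big(b(x_i(\theta))-b(x_i'(\theta))\big)_i$ is onto $\mathbb R^{mr}$. This condition is open on each compact piece. We may therefore assume that $\Theta$ is compact and that the smallest singular value of this map is bounded below.

Restrict $b$ to a ball and fix $\sigma<\sigma'<mr$. Cover $\Theta$ by $O(\epsilon^{-\sigma'})$ balls of radius $\epsilon$ centered in $\Theta$. If the equations for $c+b$ have a solution in one ball, they hold up to $O(\epsilon)$ at its center. This confines $b$ to a set of measure $O(\epsilon^{mr})$. The total measure $O(\epsilon^{mr-\sigma'})$ tends to zero. ∎

Call two distinct points of $M$ *partners* if they have the same reading. For $Z\subseteq M$, let $Z^*$ be the set of points of $Z$ with a partner in $Z$.

Given a countable subgroup $\Gamma\subset\mathbb R$, call the sets $\{F_\gamma x:\gamma\in\Gamma\}$ *classes*. A class is *free* if $\gamma\mapsto F_\gamma x$ is injective. The *coincidence graph* is the bipartite multigraph whose vertices are the classes and the values in $c(M^*)$. Each $x\in M^*$ is an edge joining its class to $c(x)$. Every value vertex has degree at least two.

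**Lemma B.3 (Coincidence forest).** *Let $m>d$ and $L=\lfloor m/(m-d)\rfloor$. For almost every sensor, each component of the coincidence graph is a tree with at most $L$ classes, of which at most one is not free.*

*Proof.* We first claim the following for almost every sensor. If $W\subset M$ has at most $2L$ points and meets $e$ classes, $e_0$ of them not free, then
$$m\,\big(|W|-|c(W)|\big)\le d\,(e-e_0)+e_0 . \tag{7}$$
Indeed, write each point of $W$ as $F_\gamma$ of a representative of its class. By (PO), the representatives of non-free classes lie on countably many orbits. So the tuple of representatives ranges over a set as in Lemma B.2, with $\sigma=d(e-e_0)+e_0$. The equalities among the readings provide $|W|-|c(W)|$ independent differences. There are countably many choices of the $\gamma$'s and of the pattern of equalities, so Lemma B.2 gives (7).

If $W$ is the edge set of a connected subgraph, then $|W|-|c(W)|\ge e-1$. If it is a cycle, then $|W|-|c(W)|=e$. We apply this three times.

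1. A component with more than $L$ classes contains a subtree with $L+1$ classes and at most $2L$ edges. Then (7) gives $mL\le d(L+1)$, that is, $L+1\le m/(m-d)$. This contradicts the definition of $L$.
2. A cycle therefore has at most $2L$ edges, and (7) gives $me\le de$, which is false.
3. A path between two non-free classes gives $m(e-1)\le d(e-2)+2$. This is false because $m>d\ge2$. ∎

In particular, each class contains fewer than $L$ points of $M^*$, and $c$ is finite-to-one on $M$.

**The dual problem.** Let $\nu$ be a finite signed measure on $[0,H]\times X$, with $X$ compact, that annihilates every $\hat y_G$. By the Hahn–Banach theorem, universality follows if every such $\nu$ is zero. Put
$$S_\tau(t,x)=(t-\tau,F_\tau x),\qquad\eta=\int(S_\tau)_*\nu\;d\mu(\tau).$$
By (1), $\eta$ has zero image under $(s,x)\mapsto(s,c(x))$. We use two facts.

**(F1)** *If $Z$ and $Z^*$ are Borel and $\eta$ is concentrated on $\mathbb R\times Z$, then it is concentrated on $\mathbb R\times Z^*$.*

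To see this, let $E\subseteq\mathbb R\times(Z\setminus Z^*)$ be Borel. The map $(s,x)\mapsto(s,c(x))$ is injective on $E$, and injective Borel images of Borel sets are Borel (Kechris, 1995, §15.A). The preimage of the image of $E$ meets $\mathbb R\times Z$ exactly in $E$. So $\eta(E)=0$.

**(F2)** *The map $\nu\mapsto\eta$ is injective on finite signed measures.*

In the coordinates $(t,z)$ with $z=F_tx$, the map $S_\tau$ translates $t$ and fixes $z$. So $\eta(\cdot\times E)=\check\mu*\nu(\cdot\times E)$ for Borel $E\subseteq M$. The Fourier transform of $\check\mu$ is entire and has isolated zeros, which proves injectivity.

**Lemma B.4.** *Let $\mu$ have a density, and let $M_0$ be the set of equilibria in $M$. Suppose that the sensor is injective on $M_0$, and that $\{\tau:F_\tau x\in M^*\}$ is Lebesgue null for every $x\in M\setminus M_0$. Then the KE-GP is universal at every horizon.*

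*Proof.* The set $M^*$ is $\sigma$-compact, so $\eta$ is concentrated on $\mathbb R\times M^*$ by (F1). Moreover,
$$|\eta|\big(\mathbb R\times(M^*\setminus M_0)\big)\le\int\mu\{\tau:F_\tau x\in M^*\setminus M_0\}\,d|\nu|(t,x)=0 .$$
So $\eta$ is concentrated on $\mathbb R\times M_0$. Since $M_0^*$ is empty, (F1) gives $\eta=0$, and (F2) gives $\nu=0$. ∎

*Proof of Theorem 4.1 (All).* **Continuous windows.** Apply Lemma B.3 with $\Gamma=\mathbb Q$. Equilibria are non-free classes, so no two of them are partners.

Let $x\notin M_0$, and let $I$ be an interval on which $\tau\mapsto F_\tau x$ is injective. The Borel set $\{\tau\in I:F_\tau x\in M^*\}$ meets each coset of $N^{-1}\mathbb Z$ in at most $L$ points. Its measure is thus at most $L/N$ for every $N$, hence zero. Lemma B.4 applies.

**Sampled windows.** Write $\mu=\sum_iw_i\delta_{\tau_i}$, and apply Lemma B.3 to the group $\Gamma$ generated by the nodes. Suppose that $\nu$ is concentrated on $\mathbb R\times Z$, where $Z$ is a Borel union of classes. Initially $Z=M$.

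Then $\eta$ is also concentrated on $\mathbb R\times Z$. The set $Z^*$ is Borel, being the projection of a Borel set with finite sections (Kechris, 1995, Theorem 18.10). By (F1), $\eta$ is concentrated on $\mathbb R\times Z^*$. For $j=0,1$, define
$$B_j=\{x\in Z:\ F_\gamma x\in Z^*\text{ for exactly }j\text{ elements }\gamma\in\Gamma\}.$$
These are Borel unions of classes. We show that $\nu$ vanishes over both.

On $\mathbb R\times B_0$ we have $\eta=0$. This set is invariant under the maps $S_{\tau_i}$, so (F2) shows that the restriction of $\nu$ to it is zero.

Next let $E\subseteq\mathbb R\times(B_1\cap Z^*)$ be Borel and bounded in time. The sets $S_\gamma E$, $\gamma\in\Gamma$, are disjoint, so
$$\beta=\sum_{\gamma\in\Gamma}\nu(S_\gamma E)\,\delta_\gamma$$
is a finite signed measure on $\mathbb R$ with compact support. For $\gamma\ne0$, the set $S_\gamma E$ misses $\mathbb R\times Z^*$, so
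$$(\mu*\beta)(\{\gamma\})=\sum_iw_i\,\nu(S_{\gamma-\tau_i}E)=\eta(S_\gamma E)=0 .$$
Thus $\mu*\beta$ is supported in $\{0\}$. By the theorem of supports (Hörmander, 1990, Theorem 4.3.3), the convex hulls of the supports of nonzero compactly supported distributions add under convolution. Since $\mu$ has at least two nodes, $\beta=0$. Every Borel subset of $\mathbb R\times B_1$ is a countable disjoint union of sets of the form $S_\gamma E$, so $\nu$ vanishes there.

We may therefore replace $Z$ by $Z\setminus(B_0\cup B_1)$. Consider a component of the coincidence graph formed within $Z$. If it has one class, it has no edges, and that class lies in $B_0$. Otherwise it has two leaves. Both are classes, and one is free, so it lies in $B_1$.

Each round thus removes a class from every original component that still has one. After $L$ rounds $Z$ is empty, and $\nu=0$. ∎

*Proof of Theorem 5.1.* We verify Lemma B.4 for $c^{[p]}$, with partners now defined by $c^{[p]}$. The set $M_0$ is countable by (PO), so almost every $c$ is injective on it. By hypothesis, the group $\delta\mathbb Q$ acts freely on $M\setminus M_0$. Fix an integer $a$ with $pma>d(a+1)$.

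Suppose that $2a$ distinct points $x_i=F_{\gamma_i}x$ have partners $x_i'$, where $x\notin M_0$ and the $\gamma_i\in\delta\mathbb Q$ lie in an interval shorter than $\delta$. The $x_i$ lie on distinct infinite orbits of $F_\delta$. Select $a$ indices one after another, so that the $F_\delta$-orbit of each new $x_i$ contains no previously selected point or partner. This is possible because each selection excludes at most two orbits.

The $pa$ measures
$$\delta_{F_{-j\delta}x_i}-\delta_{F_{-j\delta}x_i'},\qquad 0\le j<p,\ \ i\text{ selected},$$
annihilate $c$. They are also linearly independent. Given a nontrivial combination, take the last selected index $i$ that occurs in it and restrict to the $F_\delta$-orbit of $x_i$. What remains is a nontrivial combination of distinct shifts of a nonzero finitely supported sequence, and so is nonzero.

Apply Lemma B.2 with $\Theta=M^{a+1}$, parametrizing $x$ and the selected partners, for each of the countably many choices of the $\gamma_i$. For almost every $c$, no such configuration exists.

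So for $x\notin M_0$ and any interval $I$ shorter than $\delta$, the set $\{\tau\in I:F_\tau x\in M^*\}$ meets each coset of $\delta N^{-1}\mathbb Z$ in fewer than $2a$ points. Its measure is at most $2a\delta/N$ for every $N$, hence zero. ∎

### B.4 The Critical Number of Sensors

*Proof of Theorem 4.1 (Edge).* Let the nodes be $\tau_1,\dots,\tau_K$, and write $c_i=c\circ F_{\tau_i}$. For an open set of sensors, we construct a signed measure $\nu\ne0$ on $M$, with a continuous compactly supported density, such that $(c_i)_*\nu=0$ for all $i$.

This suffices. It gives $\int\hat y_G(t,\cdot)\,d\nu=0$ for all $G$ and $t$. A smooth $h$ with $\int h\,d\nu\ne0$ has $\int h\circ F_t\,d\nu\neq0$ for small $t$, so it is not forecastable.

**The sensors.** By (PO), there is a coordinate ball $U\subset M$ whose images under the $F_{\tau_i}$ are disjoint. The maps $c_i$ can thus be prescribed independently on any finite family of disjoint closed cubes in $U$.

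Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\sum_{a\in\mathbb Z^d}\chi(\cdot-a)=1$. Let $\epsilon>0$ be small, and put $I=\{a\in\mathbb Z^d:|a|_\infty\le2/\epsilon+1\}$. Choose disjoint cubes $U_{\pm,j,a}\subset U$ for $j\le K$ and $a\in I$, each with a coordinate $z\in[-3,3]^d$. On $U_{\pm,j,a}$ prescribe
$$c_j=\epsilon(a+z),\qquad c_i=z\quad(i\ne j).$$
Now let $c$ be any sensor sufficiently $C^2$-close to this one on the images of the cubes. On each cube the $c_i$ are embeddings. For $i\ne j$, the map $\psi=\epsilon^{-1}c_j\circ c_i^{-1}-a$ is $C^2$-close to the identity on $[-2,2]^d$.

**The measure.** Let $\mathcal B$ be the Banach space of $C^1$ functions on $\mathbb R^d$ supported in $[-2,2]^d$. For $\rho\in\mathcal B^K$, define a measure $\mathcal R_\pm\rho$ on the cubes of sign $\pm$. Its part on $U_{\pm,j,a}$ is the measure whose image under $c_j$ has density $\chi(y/\epsilon-a)\rho_j(y)$. Changing variables, the density of $(c_i)_*\mathcal R_\pm\rho$ is
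$$(\mathcal T_\pm\rho)_i=\rho_i+\sum_{j\ne i}\sum_{a\in I}\epsilon^d\,(\chi\circ\psi)\,|\det D\psi|\;\rho_j(\epsilon a+\epsilon\psi)\ \in\mathcal B,$$
where $\psi$ depends on $\pm,i,j,a$.

We estimate the sum in the manner of Lasota and Yorke (1973). Replacing $\rho_j(\epsilon a+\epsilon\psi)$ by the number $\rho_j(\epsilon a)$ turns it into an operator of finite rank. This changes each term by $O(\epsilon^{d+1}\|\rho_j\|_{C^1})$ in the $C^1$ norm, and there are $O(\epsilon^{-d})$ terms. The constants depend only on $d$, $K$ and $\chi$.

For $\epsilon$ fixed small enough in advance, $\mathcal T_\pm$ is therefore an invertible operator plus one of finite rank. The two ranges have finite codimension in the infinite-dimensional space $\mathcal B^K$, so there are $\rho^\pm$ with $\mathcal T_+\rho^+=\mathcal T_-\rho^-\neq0$. Put
$$\nu=\mathcal R_+\rho^+-\mathcal R_-\rho^- .$$
Its images under all the $c_i$ vanish. It is nonzero because its two parts are nonzero and have disjoint supports. ∎
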